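\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbf R}
\newcommand{\Rt}{\widetilde{\mathbf R}}
\newcommand{\Rb}{\overline{\mathbf R}}
\newcommand{\h}{\mathbf h}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{\bf The Fuss--Catalan law for powers of a random matrix, uniformly in the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X=n^{-1/2}(X_{jk})_{j,k=1}^n$, where the $X_{jk}$ are independent centred complex random variables of variance one. We study the Kolmogorov distance between the empirical distribution of the squared singular values of $\X^m$ and the Fuss--Catalan law of order $m$, with no restriction on $m$. If the fourth moments are uniformly bounded, the supremum of this distance over all $m\ge1$ has expectation $O(n^{-1/3}\log^{10/3}n)$. Under the same assumption, and up to logarithmic factors, the rate is $n^{-1/2}$ for $m\ge\sqrt n$ and $n^{-1}$ for $m$ at most a power of $\log n$. These last two rates are optimal. For identically distributed entries, finite variance suffices for almost sure convergence uniformly in $m$.
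\end{abstract}

\section{Introduction}
Consider an array $X_{jk}$, $j,k\ge1$, of independent complex random variables such that $\E X_{jk}=0$ and $\E|X_{jk}|^2=1$, and put $\X=n^{-1/2}(X_{jk})_{j,k=1}^n$. We write $s_1(\cdot)\ge\dots\ge s_n(\cdot)$ for singular values and set
$$
\mathcal F_n^{(m)}(x)=\frac1n\#\{j:\ s_j^2(\X^m)\le x\},\qquad F_n^{(m)}(x)=\E\mathcal F_n^{(m)}(x).
$$
The Fuss--Catalan distribution function $G^{(m)}$ has the moments $\frac1{mk+1}\binom{mk+k}{k}$. It is continuous, and its support is $[0,(m+1)^{m+1}/m^m]$. We measure the error of approximation by
$$
\mathcal D_n^{(m)}=\sup_x|\mathcal F_n^{(m)}(x)-G^{(m)}(x)|,\qquad
\Delta_n^{(m)}=\sup_x|F_n^{(m)}(x)-G^{(m)}(x)|.
$$
Clearly $\Delta_n^{(m)}\le\E\mathcal D_n^{(m)}$. Alexeev, G\"otze and Tikhomirov \cite{AGT} proved that $\Delta_n^{(m)}\to0$ for each \emph{fixed} $m$, provided that the fourth moments are bounded and satisfy a Lindeberg condition. Our main result treats all powers at once.

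\begin{thm}\label{main}
Assume that $\E|X_{jk}|^4\le\mu_4<\infty$ for all $j,k$. There is a constant $C$, depending only on $\mu_4$, such that for all $n\ge3$ and $m\ge1$
\begin{align}
\E\max_{l\le m}\mathcal D_n^{(l)}&\le C\,\frac{m^2\log^2n}{n},\label{small}\\
\E\sup_{l\ge m}\mathcal D_n^{(l)}&\le C\Big(\frac{\log^4n}{m}+\frac{\log^{3/2}n}{\sqrt n}\Big).\label{large}
\end{align}
\end{thm}

The choice $m=\lceil(n\log^2n)^{1/3}\rceil$ gives the following bound.

\begin{cor}\label{uniform}
If $\E|X_{jk}|^4\le\mu_4$ for all $j,k$, then for $n\ge3$
$$
\sup_{m\ge1}\Delta_n^{(m)}\le\E\sup_{m\ge1}\mathcal D_n^{(m)}\le C(\mu_4)\,n^{-1/3}\log^{10/3}n .
$$
\end{cor}

For identically distributed entries, uniform convergence without a rate needs no moment beyond the second.

\begin{thm}\label{iid}
If the $X_{jk}$ are independent and identically distributed, with mean zero and variance one, then $\sup_{m\ge1}\mathcal D_n^{(m)}\to0$ almost surely.
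\end{thm}

Since $\mathcal D_n^{(m)}\ge1/(2n)$ always, (\ref{small}) is optimal up to logarithms when $m$ is at most a power of $\log n$. The next statement shows that (\ref{large}) is optimal up to logarithms when $m\ge\sqrt n$.

\begin{prop}\label{lower}
For standard complex Gaussian entries there are $c>0$ and $n_0$ such that $\Delta_n^{(m)}\ge cn^{-1/2}$ whenever $n\ge n_0$ and $m\ge40\sqrt n\log n$.
\end{prop}

We do not determine the optimal rate between these two ranges. The best exponent in Corollary \ref{uniform} lies between $1/3$ and $1/2$.

For fixed $m$, the limit law was obtained by the method of moments in \cite{AGT0} and by Stieltjes transforms in \cite{AGT}. G\"otze, K\"osters and Tikhomirov \cite[Theorem 8.7]{GKT} proved it under a Lindeberg condition on the second moments. Local laws for a fixed polynomial in random matrices were proved, under stability assumptions, by Erd\H os, Kr\"uger and Nemish \cite{EKN}. At the other extreme, for fixed $n$, Yamamoto's theorem \cite{Y} says that the numbers $s_j(\X^m)^{1/m}$ converge to the moduli of the eigenvalues of $\X$. The case $m=\infty$ of (\ref{large}) is thus a rate in the radial circular law. There the order $n^{-1/2+\varepsilon}$ is due to G\"otze and Jalowy \cite{GJ}, under stronger moment assumptions, and they also showed that $n^{-1/2}$ cannot be improved.

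For $m$ and $n$ growing together, Hanin and Paouris \cite{HP} obtained quantitative results on products of \emph{independent} Gaussian matrices. For growing powers of one complex Gaussian matrix, Seleznova and D\"ornemann \cite{SD} studied the mean squared singular value, whose expectation diverges when $m/\sqrt n\to\infty$. In that range even the first moment of $F_n^{(m)}$ is far from that of $G^{(m)}$. We know of no earlier limit theorem for $\mathcal F_n^{(m)}$ that is uniform in $m$.

To prove (\ref{small}) we express $\mathcal F_n^{(m)}$ through the inertia of a Hermitian block matrix with blocks of order $d=2m$. Such linearizations are standard since \cite{HT}. We then count its eigenvalues with an error $O(d^2\log^2n)$ that does not depend on the coefficients. For this we add one row and column at a time and move a matrix-valued spectral parameter so as to cancel the drift of the resolvent. This is a discrete version of the random characteristics of von Soosten and Warzel \cite{SW}, and it requires no stability estimate. For (\ref{large}) we apply the same count to $\X-z$, as in Girko's Hermitization, and pass from eigenvalues to singular values by Riesz projections. The technical lemmas are proved in the Appendix.

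\section{Auxiliary results}
\subsection{Notation}
By $C$ we denote constants that depend only on $\mu_4$ and, in bounds holding with probability $1-n^{-p}$, on $p$. We may assume $\mu_4\ge2$, so that complex Gaussian entries are admissible. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_q$, and $\im B=(B-B^*)/2i$. For a Hermitian matrix $\mathbf L$, let $\mathcal N(\mathbf L)$ be the number of its nonpositive eigenvalues.

We work with matrices $\mathbf B$ made of $d\times d$ blocks $\mathbf B_{jk}$, and identify a $d\times d$ matrix $B$ with $B\otimes\mathbf I$. The partial trace $\pt{\mathbf B}=\sum_j\mathbf B_{jj}$ satisfies $\|\pt{\mathbf B}\|_1\le\|\mathbf B\|_1$.

For $\Omega\ge0$ we write $B\preceq\Omega$ if $B=\Omega^{1/2}K\Omega^{1/2}$ with $\|K\|\le1$. This is equivalent to $\left(\begin{smallmatrix}\Omega&B\\B^*&\Omega\end{smallmatrix}\right)\ge0$. Hence the relation is preserved by sums, by partial traces, by maps $B\mapsto ABA^*$, and by enlarging $\Omega$. It implies $\pm\im B\le\Omega$, and
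\begin{equation}\label{pair}
|\Tr BB'|\le\Tr\Omega\Omega'\qquad\text{if }B\preceq\Omega,\ B'\preceq\Omega'.
\end{equation}

Let $\mathbf H$ be Hermitian, $W>0$, $\im Z\ge\frac34W$ and $Z'-Z\preceq\frac14W$. Put $\R=(\mathbf H-Z)^{-1}$ and $\R'=(\mathbf H-Z')^{-1}$. We have $\im\R=\R(\im Z)\R^*=\R^*(\im Z)\R$ and $\R'-\R=\R(Z'-Z)\R'=\R'(Z'-Z)\R$. Therefore, if $\mathbf G$ is $\R$, $\R'$ or one of their adjoints,
\begin{equation}\label{res}
\|W^{1/2}\mathbf GW^{1/2}\|\le2,\qquad \mathbf GW\mathbf G^*\le5\im\R,\qquad \R'-\R\preceq\im\R .
\end{equation}

For a matrix $B$ with $\im B>0$, let $\Theta(B)$ be the sum of the arguments, taken in $(0,\pi)$, of its eigenvalues. This is a continuous branch of $\arg\det B$. By continuity, $\Theta(J^*BJ)=\Theta(B)$ for every invertible $J$.

\subsection{Linearization}
For $d\times d$ matrices $A$ and $B_0=B_0^*$ put
$$
\mathbf H=A\otimes\X+A^*\otimes\X^*,\qquad\mathbf L=\mathbf H-B_0,\qquad S[B]=ABA^*+A^*BA .
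$$
Note that $\Tr BS[B']=\Tr S[B]B'$.

\begin{lem}\label{lin}
For every $m\ge1$ and $x\in\mathbb R$ there are $A,B_0$ of order $d=2m$, independent of $n$, such that $\mathcal N(\mathbf L)=mn+n\mathcal F_n^{(m)}(x)$.
\end{lem}
\begin{proof}
Choose $A,B_0$ so that the quadratic form of $\mathbf L$, in variables $u_k,v_k\in\mathbb C^n$, $1\le k\le m$, is
$$
2\re\sum_{k<m}u_k^*(\X v_k-v_{k+1})+2\re u_m^*\X v_m-\|u_m\|^2-x\|v_1\|^2 .
$$
In the variables $w_k=\X v_k-v_{k+1}$, $k<m$, and $u_m'=u_m-\X v_m$, it equals
$$
2\re\sum_{k<m}u_k^*w_k-\|u_m'\|^2+\Big\|\X^mv_1-\sum_{k<m}\X^{m-k}w_k\Big\|^2-x\|v_1\|^2 .
$$
A linear shift of the $u_k$, $k<m$, absorbs all terms of the third summand that contain some $w_k$. We are left with a form of signature $((m-1)n,(m-1)n)$, a negative definite form of rank $n$, and $\|\X^mv_1\|^2-x\|v_1\|^2$. Sylvester's law of inertia gives the claim.
\end{proof}

\subsection{Regularization}
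Let $c$ be a standard circular element in a von Neumann algebra with tracial state $\tau$. Put $\mathbf H_\infty=A\otimes c+A^*\otimes c^*$ and $\mathbf L_\infty=\mathbf H_\infty-B_0$. Let $\mu$ be the spectral measure of $\mathbf L_\infty$ with respect to $\Tr\otimes\tau$; its mass is $d$. We use two standard facts \cite{HT,MS}. For complex Gaussian entries, the expected eigenvalue counting measure of $\mathbf L$, divided by $n$, converges weakly to $\mu$. For $\im Z>0$, the matrix $M(Z)=(\mathrm{id}\otimes\tau)(\mathbf H_\infty-Z)^{-1}$ satisfies
\begin{equation}\label{mde}
-M(Z)^{-1}=Z+S[M(Z)],\qquad\im M(Z)>0 .
\end{equation}

The next lemma selects an imaginary part adapted to the solution in every direction. The normalization to a unitary $M$ is the balanced polar decomposition of \cite{AEK}.

\begin{lem}\label{reg}
Suppose that $\phi_0:=\int\log|y|\,d\mu(y)>-\infty$, and let $0<\varepsilon<1/2$. After replacing $(A,B_0)$ by $(J^*AJ,J^*B_0J)$ for a suitable invertible $J$, there are a unitary $M$ with $P:=\im M>0$ and a matrix $W>0$ such that
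\begin{equation}\label{gauge}
-M^{-1}=B_0+iW+S[M],\qquad\varepsilon P^{-1}\le W\le3\varepsilon P^{-1}.
\end{equation}
\end{lem}
\begin{proof}
For $W>0$ let $\phi(W)=(\Tr\otimes\tau)\log|\mathbf L_\infty-iW|$ and $P(W)=\im M(B_0+iW)$. Then $d\phi=\Tr P(W)\,dW$. So $\phi$ is increasing, and $\phi(W)\ge\inf_{t>0}\phi(tI)\ge\phi_0$. By multiplicativity of the Fuglede--Kadison determinant,
$$
\phi(W)=\log\det W+(\Tr\otimes\tau)\log|W^{-1/2}\mathbf L_\infty W^{-1/2}-i|\ge\log\det W .
$$
Thus $\phi(W)-2\varepsilon\log\det W\ge(1-2\varepsilon)\phi_0$.

The cone $\{W>0\}$ is complete in the Riemannian metric $\|W^{-1/2}dW\,W^{-1/2}\|_2$. By Ekeland's principle \cite{Ek}, a smooth function that is bounded below on a complete Riemannian manifold has points with arbitrarily small gradient. Hence $\|W^{1/2}P(W)W^{1/2}-2\varepsilon I\|_2\le\varepsilon$ for some $W$. This gives (\ref{gauge}) with $M=M(B_0+iW)$.

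Relations (\ref{gauge}) persist when $A,B_0,W$ are transformed by $B\mapsto J^*BJ$ and $M$ is replaced by $J^{-1}M(J^*)^{-1}$. One such change makes $M=K+iI$ with $K=K^*$. A second one, with $J=(K^2+I)^{1/4}$, makes $M$ unitary.
\end{proof}

The replacement does not change $\mathcal N(\mathbf L)$. After it, $M$ commutes with $P$, and the imaginary part of (\ref{gauge}) reads $P=W+S[P]$. Hence $\|P^{-1/2}AP^{1/2}\|\le1$ and $\|P^{-1/2}A^*P^{1/2}\|\le1$. The product of these two matrices is similar to $AA^*$, so $\|A\|\le1$. In summary,
\begin{equation}\label{coef}
\begin{gathered}
\|P^tAP^{-t}\|\le1,\quad\|P^tA^*P^{-t}\|\le1\qquad(t=0,\pm\tfrac12),\\
S[P]\le P\le I,\qquad S[P^{-1}]\le2P^{-1},\qquad\Tr PW\le3\varepsilon d .
\end{gathered}
\end{equation}

\section{Proof of the main result for small powers}
We deduce (\ref{small}) from the following estimate.

\begin{prop}\label{count}
Let $\E|X_{jk}|^4\le\mu_4$ and $p>0$. There is $C=C(\mu_4,p)$ such that for all $n\ge3$, $d\ge1$, $A$ and $B_0=B_0^*$,
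$$
\Pr\big\{|\mathcal N(\mathbf L)-n\mu((-\infty,0])|>Cd^2\log^2n\big\}\le n^{-p}.
$$
\end{prop}

For almost every $t$ we have $\int\log|y-t|\,d\mu(y)>-\infty$. We may replace $B_0$ by $B_0+tI$ and let $t\downarrow0$ along such values. By right continuity and Fatou's lemma, it therefore suffices to treat the case $\phi_0>-\infty$.

Fix $0<\varepsilon<1/2$ and take $M,P,W$ from Lemma \ref{reg}. Put $\Lambda=C_1d\log n$, where $C_1=C_1(\mu_4,p)\ge1$ is chosen in Lemma \ref{stop}. Let $n\ge3$ be any integer such that
\begin{equation}\label{delta}
\delta:=\frac{\Lambda}{n\varepsilon}\le\frac1{64\log n}.
\end{equation}
For $0\le k\le n$ define
$$
\overline Z_k=-M^{-1}-\tfrac knS[M],\qquad W_k=\im\overline Z_k=(1-\tfrac kn)P+\tfrac knW,\qquad\eta_k=\max\{1-\tfrac kn,\varepsilon\}.
$$
Then $\overline Z_n=B_0+iW$, the $W_k$ decrease in $k$, and
\begin{equation}\label{Wk}
\varepsilon P^{-1}\le W\le W_k\le P,\qquad W_k\ge\eta_kP,\qquad\sum_{k<n}\frac1{n\eta_k}\le2\log n .
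\end{equation}

Let $\mathbf H_k$ consist of the blocks $\mathbf H_{ij}=n^{-1/2}(X_{ij}A+\overline{X_{ji}}A^*)$ with $i,j\le k$. Let $\E_k$ denote conditional expectation given $X_{ij}$, $i,j\le k$. Starting from $Z_0=-M^{-1}$ and $T_0=0$, define recursively
$$
\R_k=(\mathbf H_k-Z_k)^{-1},\quad T_k=\pt{\R_k},\quad\Gamma_k=-\big(Z_k+\tfrac1nS[T_k]\big)^{-1},\quad Z_{k+1}=Z_k-\tfrac1nS[\Gamma_k].
$$
Here $\R_0$ is the empty matrix. Put
$$
Y_k=T_k-\sum_{j<k}\Gamma_j,\qquad V_k=\tfrac1nS[Y_k],\qquad\Sigma_k=\sum_{j<k}(\Gamma_j-M),
$$
so that $\Gamma_k^{-1}=M^{-1}-V_k$ and $Z_k=\overline Z_k-\frac1nS[\Sigma_k]$. We stop the recursion at the first index $\sigma\le n$ at which $Y_k\preceq\Lambda W_k^{-1}$ fails, and put $\sigma=\infty$ if there is none.

\begin{lem}\label{apriori}
The recursion is well defined until it stops. For $k\le\min\{\sigma,n\}$,
\begin{equation}\label{ap1}
\Sigma_k\preceq2\delta nP,\qquad Z_k-\overline Z_k\preceq\tfrac14W .
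\end{equation}
If moreover $k<\sigma$, then $\|V_k\|\le\delta$ and
\begin{equation}\label{ap2}
\Gamma_k-M\preceq2\delta P,\qquad T_k-kM\preceq3\delta nP,\qquad\|V_k\|_2^2\le\frac{2\delta\Lambda d}{n\eta_k}.
\end{equation}
\end{lem}
\begin{proof}
We use induction on $k$. Suppose that (\ref{ap1}) holds at $k$. Then $\im Z_k\ge\frac34W_k$, so $\R_k$ and $Y_k$ exist. If $k<\sigma$, then $V_k\preceq\Omega:=\frac\Lambda nS[W_k^{-1}]$. By (\ref{coef}) and (\ref{Wk}),
$$
\Omega\le\delta P,\qquad\Omega\le\frac{2\Lambda}{n\eta_k}P^{-1}.
$$
Together with (\ref{pair}), this gives both bounds on $V_k$. The Neumann series yields $\Gamma_k-M=M\Omega^{1/2}K\Omega^{1/2}M$ with $\|K\|\le2$. As $M$ is unitary and commutes with $P$,
$$
\Gamma_k-M\preceq2\delta P,\qquad\Gamma_k-M\preceq\frac{4\Lambda}{n\eta_k}P^{-1}.
$$
Next, $T_k-kM=\Sigma_k+Y_k$ and $\Lambda W_k^{-1}\le\delta nP$, which completes (\ref{ap2}). For $k<n$, summing the last display over the indices up to $k$ gives $\Sigma_{k+1}\preceq2\delta nP$ and
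$\frac1nS[\Sigma_{k+1}]\preceq\frac{16\Lambda\log n}{n}P^{-1}\le\frac14W$.
\end{proof}

On the event $\{\sigma>k\}$, $k<n$, introduce the increments
\begin{equation}\label{incr}
\begin{split}
D_k&=W_k^{1/2}(Y_{k+1}-Y_k)W_k^{1/2},\\
\theta_k&=\Theta(\R_{k+1})-\Theta(\R_k)-\Theta(\Gamma_k)+\tfrac1n\im\Tr T_kS[\Gamma_k].
\end{split}
\end{equation}
Off this event set them equal to zero.

\begin{lem}\label{stop}
If $C_1$ is large enough, then with probability at least $1-n^{-p}$ we have $\sigma=\infty$ and $|\sum_{k<n}\theta_k|\le\Lambda$.
\end{lem}
\begin{proof}
We use the matrix Freedman inequality \cite[Corollary 1.3]{Tr}. It concerns a $d\times d$ martingale started at zero, with increments of norm at most $b$ and with row and column predictable quadratic variations of norm at most $v$. The norm of such a martingale reaches $t$ with probability at most $2d\exp\{-t^2/(2v+2bt/3)\}$.

Fix $k\le n$. For $j<k$ the matrices $K_j=W_k^{1/2}W_j^{-1/2}$ are nonrandom contractions, and
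$$
W_k^{1/2}Y_{\min\{k,\sigma\}}W_k^{1/2}=\sum_{j<k}K_jD_jK_j^* .
$$
By Lemma \ref{step} of the Appendix and (\ref{Wk}), the predictable part of this sum has norm at most $Cd\log n$. Its martingale part has $b\le Cd$ and $v\le Cd^2\log n$. These constants do not depend on $C_1$, and $d\le n$ by (\ref{delta}). For large $C_1$ the norm of the sum therefore exceeds $\Lambda$ with probability at most $n^{-p-2}$. Thus $\Pr\{\sigma=k\}\le n^{-p-2}$. The same argument applies to $\sum_k\theta_k$, and a union bound ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{count}]
We work on the event of Lemma \ref{stop}. Summing the $\theta_k$ gives
$$
\Theta(\R_n)=\sum_{k<n}\big(\Theta(\Gamma_k)-\im\Tr\Gamma_kV_k\big)-\frac1n\im\sum_{j<k<n}\Tr\Gamma_jS[\Gamma_k]+O(\Lambda).
$$
By Lemma \ref{arg}, each term of the first sum is $\Theta(M)+O(\|V_k\|_2^2)$. By (\ref{ap2}) these errors add up to $O(\Lambda d)=O(n\varepsilon d)$. By the symmetry of $S$, (\ref{pair}) and (\ref{ap1}),
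\begin{align*}
\frac1n\sum_{j<k<n}\Tr\Gamma_jS[\Gamma_k]&=\frac1{2n}\Tr(nM+\Sigma_n)S[nM+\Sigma_n]+O(d)\\
&=\frac n2\Tr MS[M]+\Tr MS[\Sigma_n]+O(n\varepsilon d).
\end{align*}

We now pass from $\R_n$ to $\Rb=(\mathbf H-\overline Z_n)^{-1}=(\mathbf L-iW)^{-1}$. We have $\R_n^{-1}-\Rb^{-1}=\frac1nS[\Sigma_n]\preceq\frac14W$. Also, by (\ref{res}),
$\|W^{1/2}\R_nW^{1/2}\|_2^2\le5\Tr W\im T_n\le Cn\varepsilon d$. Lemma \ref{arg} with $J=W^{1/2}$, followed by (\ref{ap2}) and (\ref{pair}), gives
$$
\Theta(\Rb)-\Theta(\R_n)=\tfrac1n\im\Tr T_nS[\Sigma_n]+O(n\varepsilon d)=\im\Tr MS[\Sigma_n]+O(n\varepsilon d).
$$
The terms containing $\Sigma_n$ cancel. Moreover $\pt{\Rb}-nM\preceq3nP$ by (\ref{res}) and (\ref{ap2}). We obtain
\begin{equation}\label{two}
\begin{split}
\Theta(\Rb)&=n\Theta(M)-\tfrac n2\im\Tr MS[M]+O(n\varepsilon d),\\
\Tr W\Rb&=n\Tr WM+O(n\varepsilon d).
\end{split}
\end{equation}
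In particular $\im\Tr W\Rb=O(n\varepsilon d)$.

For real $y$,
$$
\Big|\pi\mathbb I\{y\le0\}-\arg\frac1{y-i}+\re\frac1{y-i}\Big|\le C\im\frac1{y-i}.
$$
We sum this over the eigenvalues of $W^{-1/2}\mathbf LW^{-1/2}$, which has the same inertia as $\mathbf L$. The result is
$|\pi\mathcal N(\mathbf L)-\Theta(\Rb)+\re\Tr W\Rb|\le C\im\Tr W\Rb$. Define $\kappa$ by
$$
\pi\kappa=\Theta(M)-\tfrac12\im\Tr MS[M]-\re\Tr WM .
$$
Then (\ref{two}) shows that
\begin{equation}\label{kappa}
\Pr\{|\mathcal N(\mathbf L)-n\kappa|>Cn\varepsilon d\}\le n^{-p}
\end{equation}
for every $n$ satisfying (\ref{delta}).

For a given $\varepsilon$, the number $\kappa$ depends neither on $n$ nor on the laws of the entries. Take Gaussian entries and let $n\to\infty$ in (\ref{kappa}). Since $\phi_0>-\infty$ implies $\mu(\{0\})=0$, we get $|\kappa-\mu((-\infty,0])|\le C\varepsilon d$.

Finally, for the given $n$ put $\varepsilon=64C_1d\,n^{-1}\log^2n$. If $\varepsilon<1/2$, the proposition follows from (\ref{kappa}). Otherwise it is trivial, because $nd\le2n\varepsilon d$.
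\end{proof}

\begin{proof}[Proof of (\ref{small})]
For the matrices of Lemma \ref{lin} we have $\mu((-\infty,0])=m+G^{(m)}(x)$. To see this, let $n\to\infty$ with Gaussian entries and compare Proposition \ref{count} with the theorem of \cite{AGT}, or with the Marchenko--Pastur law if $m=1$.

We may assume $m\le n$. Apply Proposition \ref{count} with $p=4$ to all $l\le m$ and to points $x_j$ with $G^{(l)}(x_j)=j/n$, $0<j<n$. By monotonicity,
\begin{equation}\label{hp}
\Pr\Big\{\max_{l\le m}\mathcal D_n^{(l)}>Cm^2n^{-1}\log^2n\Big\}\le n^{-2}.
\end{equation}
Since $\mathcal D_n^{(l)}\le1$, this implies (\ref{small}).
\end{proof}

\section{Proof of the main result for large powers}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\X$. Put $\mathcal U(z)=(|z|^2-1)/2$ for $|z|\le1$ and $\mathcal U(z)=\log|z|$ for $|z|>1$. Define
$$
\mathcal U_n(z)=\sum_{j=1}^n\log\max\{s_j(\X-z),n^{-6}\},\qquad\mathcal B=\{|z|\le1:\ s_n(\X-z)<n^{-6}\},
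$$
and let $\beta$ be the area of $\mathcal B$. We may assume that $n$ is large.

\subsection{Bounded fourth moments}
\begin{lem}\label{pot}
If $\E|X_{jk}|^4\le\mu_4$, then $\E\beta\le C\sqrt{n^{-1}\log n}$. Moreover, for $K=C\log^3n$, with probability at least $1-2/n$,
\begin{equation}\label{potK}
\sup_{|z|\le2}|\mathcal U_n(z)-n\,\mathcal U(z)|\le K .
\end{equation}
\end{lem}
\begin{proof}
Since $\E\|\X\|_2^2=n$, we have $\Pr\{\|\X\|>n\}\le1/n$. We use \cite[Lemma A.1]{BC}. It applies to a matrix $\mathbf Y$ with independent entries for which $\Pr\{|Y_{jk}|\le a\}$ and $\mathrm{Var}(Y_{jk}\mathbb I\{|Y_{jk}|\le a\})$ are bounded below by positive constants. It states that for nonrandom $\mathbf M$, $s\ge1$, $0<t\le1$ and $n\ge c_0$,
$$
\Pr\{s_n(\mathbf Y+\mathbf M)\le t/\sqrt n,\ s_1(\mathbf Y+\mathbf M)\le s\}\le c_0\sqrt{\log(c_0s)}\,(ts^2+n^{-1/2}),
$$
where $c_0$ depends only on $a$ and these constants. For $\mathbf Y=\sqrt n\,\X$ they are all controlled by $\mu_4$. Taking $\mathbf M=-\sqrt n\,z\mathbf I$, $s=n^2$, $t=n^{-5}$ and integrating over $z$, we get the bound on $\E\beta$.

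Let $\nu_z$ be the law of $|c-z|$. The Brown measure of $c$ is uniform on the unit disc \cite{HL}, that is, $\int\log s\,d\nu_z(s)=\mathcal U(z)$. Take
$A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and
$Z=\left(\begin{smallmatrix}is&z\\ \bar z&is\end{smallmatrix}\right)$ in (\ref{mde}). For $v=\int s(t^2+s^2)^{-1}d\nu_z(t)$ we obtain $v=(s+v)/((s+v)^2+|z|^2)$. Hence $v\le1$ and $\nu_z([0,s])\le2s$. If $\|\X\|\le n$ and $|z|\le2$, integration by parts now gives
$$
\mathcal U_n(z)-n\,\mathcal U(z)=\int_{n^{-6}}^{2n}\Big(n\nu_z([0,s])-\#\{j:s_j(\X-z)\le s\}\Big)\frac{ds}s+O(1).
$$
Proposition \ref{count} with $B_0=\left(\begin{smallmatrix}s&z\\ \bar z&s\end{smallmatrix}\right)$ bounds the bracket by $C\log^2n$. We apply it with $p=18$ to all $z$ in an $n^{-7}$-net of the disc $|z|\le2$, and to all $s$ in a geometric grid of $O(n\log n)$ points with logarithmic step at most $1/n$. Both terms of the bracket are monotone in $s$ and bounded by $n$, so their Riemann sums have error at most one. Since $\mathcal U_n$ is $n^7$-Lipschitz, (\ref{potK}) follows.
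\end{proof}

The next lemma is deterministic. Its eigenvalue count is a smoothing argument of the kind used in \cite{GJ}, adapted to the exceptional set $\mathcal B$.

\begin{lem}\label{riesz}
If (\ref{potK}) holds with some $K\ge1$, then for every $m\ge1$
$$
\sup_{q\ge0}\big|\mathcal F_n^{(m)}(q^m)-\min\{q,1\}\big|\le C\Big(\sqrt{\frac Kn}+\beta+\frac{K\log n}m\Big).
$$
\end{lem}
\begin{proof}
Put $\rho=\sqrt{K/n}$. We may assume $\rho\le1/20$. For $|z|\le2$ let
$$
\Phi(z)=n\,\mathcal U(z)+K-\log|\det(\X-z)| .
$$
By (\ref{potK}), $\Phi(z)\ge\sum_j\log^+(n^{-6}/s_j(\X-z))$. Hence
\begin{equation}\label{Phi}
\Phi(z)\ge0,\qquad\|(\X-z)^{-1}\|\le n^6e^{\Phi(z)}.
\end{equation}

\emph{Local bounds.} Let $|z_0|\le1$ and $z_0\notin\mathcal B$, so that $\Phi(z_0)\le2K$. The gradient of $\mathcal U$ is $1$-Lipschitz. On the disc $|z-z_0|<20\rho$, the function $n\,\mathcal U$ therefore differs by at most $200K$ from its affine Taylor polynomial $a(z)$ at $z_0$. The function $a(z)+201K-\log|\det(\X-z)|$ is superharmonic there, dominates $\Phi\ge0$, and is at most $202K$ at $z_0$. Write it as a nonnegative harmonic function plus the Green functions of the disc with poles at the eigenvalues.

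Evaluation at $z_0$ shows that at most $CK$ eigenvalues lie within $10\rho$ of $z_0$. After their Green functions are removed, what remains is nonnegative and harmonic for $|z-z_0|<10\rho$. Harnack's inequality gives
\begin{equation}\label{harnack}
\Phi(z)\le CK+\sum_{|\lambda_j-z_0|\le10\rho}\log\frac{40\rho}{|z-\lambda_j|},\qquad|z-z_0|\le5\rho .
\end{equation}

Tile the plane by closed squares of side $\rho$. By the pigeonhole principle, the grid can be shifted so that all eigenvalues are at distance at least $\rho/(2n)$ from its lines. Call a square \emph{good} if it lies in the open unit disc and is not contained in $\mathcal B$. For a good square $Q$, (\ref{harnack}) yields
\begin{equation}\label{good}
\int_Q\Phi\le CK\rho^2,\qquad\max_{\partial Q}\Phi\le CK\log n .
\end{equation}

\emph{Counting eigenvalues.} Fix $0<r<1$ and let $\mathcal O_-=\{|z|<r\}$ and $\mathcal O_+=\{r<|z|<1\}$. Let $\mathcal A_\pm$ be the union of the good squares contained in $\mathcal O_\pm$. Call a square \emph{exceptional} if it is contained in $\mathcal B$ or meets one of the circles $|z|=r$, $|z|=1$. There are $N\le C/\rho+\beta/\rho^2$ exceptional squares. Every square that meets $\mathcal O_\pm$ and is not in $\mathcal A_\pm$ is exceptional.

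By mollification, choose a smooth $f$ supported in $\mathcal A_\pm$, with $0\le f\le1$ and $|\Delta f|\le C\rho^{-2}$, that equals one on each square of $\mathcal A_\pm$ whose eight neighbours are in $\mathcal A_\pm$. Then $\Delta f$ is supported on at most $8N$ good squares, and $\int f\ge\mathrm{area}(\mathcal O_\pm)-9N\rho^2$. By (\ref{good}),
$$
\sum_jf(\lambda_j)=\frac n\pi\int f-\frac1{2\pi}\int\Phi\,\Delta f\ge\frac n\pi\mathrm{area}(\mathcal O_\pm)-CKN .
$$
Let $\mathcal E_\pm$ be the sum of the generalized eigenspaces of $\X$ for the eigenvalues in $\mathcal A_\pm$. With $\gamma=C(\rho+\beta)$ we have shown that
$$
\dim\mathcal E_-\ge n(r^2-\gamma),\qquad\dim\mathcal E_+\ge n(1-r^2-\gamma).
$$

\emph{Singular values.} The sum over the squares $Q\subset\mathcal A_-$ of $\frac1{2\pi i}\oint_{\partial Q}z^m(z-\X)^{-1}dz$ coincides with $\X^m$ on $\mathcal E_-$. The corresponding sum for $\mathcal A_+$, with $z^{-m}$ in place of $z^m$, inverts $\X^m$ on $\mathcal E_+$. The total length of the contours is at most $C/\rho$. By (\ref{Phi}) and (\ref{good}), with $\ell=CK\log n$,
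$$
\|\X^mv\|\le r^me^{\ell}\|v\|\quad(v\in\mathcal E_-),\qquad\|\X^mv\|\ge r^me^{-\ell}\|v\|\quad(v\in\mathcal E_+).
$$
The minimax principle gives
$$
\mathcal F_n^{(m)}(r^{2m}e^{2\ell})\ge r^2-\gamma,\qquad\mathcal F_n^{(m)}(r^{2m}e^{-3\ell})\le r^2+\gamma .
$$
We may assume $\ell\le m$. For $0<q\le1$, use the first bound with $r^2=qe^{-2\ell/m}$ and the second with $r^2=qe^{3\ell/m}$. The second bound is trivially true if $r\ge1$. We get $|\mathcal F_n^{(m)}(q^m)-q|\le\gamma+C\ell/m$. The remaining values of $q$ follow by monotonicity.
\end{proof}

\begin{proof}[Proof of (\ref{large})]
On the event (\ref{potK}) with $K=C\log^3n$, Lemma \ref{riesz} and Lemma \ref{FC} of the Appendix give, for all $l\ge m$ simultaneously,
$$
\mathcal D_n^{(l)}\le C\Big(\frac{\log^{3/2}n}{\sqrt n}+\beta+\frac{\log^4n}m+\frac{\log(l+1)}l\Big).
$$
Separating $l\le n$ from $l>n$, we see that the last term is at most $C(m^{-1}+n^{-1})\log n$. Taking expectations and using Lemma \ref{pot} completes the proof of Theorem \ref{main}.
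\end{proof}

\subsection{Finite variance}
\begin{proof}[Proof of Theorem \ref{iid}]
First fix $l$. Let $\X_a$ be obtained by truncating the $X_{jk}$ at a large level $a$, centring and normalizing. By (\ref{hp}) and the Borel--Cantelli lemma, the Fuss--Catalan law holds almost surely for $\X_a^l$. By the law of large numbers, almost surely for large $n$,
$$
\|\X\|_2^2\le2n,\qquad\|\X_a\|_2^2\le2n,\qquad\|\X-\X_a\|_2^2\le2nb_a^2,
$$
with nonrandom $b_a\to0$ as $a\to\infty$. A matrix with $\|\mathbf B\|_2^2\le2nb^2$ is the sum of one of norm at most $tb$ and one of rank at most $2n/t^2$. By telescoping, $\X^l-\X_a^l$ is the sum of a matrix of norm at most $lt^lb_a$ and one of rank at most $2l^2n/t^2$. Letting $a\to\infty$ and then $t\to\infty$, we obtain $\mathcal D_n^{(l)}\to0$ almost surely.

Fix an outcome for which this holds for all $l$, $\|\X\|_2^2\le2n$ eventually, and the empirical measure of the $\lambda_j$ converges to the uniform law on the unit disc. The last property holds almost surely by the circular law of Tao and Vu \cite{TV}. For real $t$ put
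$$
\psi_{n,m}(t)=\frac1n\sum_j\Big(\frac2m\log s_j(\X^m)-t\Big)_+=\frac1n\max_{0\le k\le n}\Big(\frac2m\log\|(\wedge^k\X)^m\|-kt\Big),
$$
and $\psi(t)=\int_0^1(\log q-t)_+dq$. The operator norm is submultiplicative and dominates the spectral radius. Therefore $m\psi_{n,m}$ is subadditive in $m$, and
$$
\frac1n\sum_j(2\log|\lambda_j|-t)_+\le\psi_{n,m}(t)\le\psi_{n,l}(t)+\frac lm\psi_{n,1}(t),\qquad\psi_{n,l}(t)\le\psi_{n,1}(t)\le2e^{-t}.
$$
For $t'>t$, the difference $\psi_{n,l}(t)-\psi_{n,l}(t')$ is the average of a bounded continuous function of $s_j(\X^l)^{2/l}$. By Lemma \ref{FC} it tends to $\psi(t)-\psi(t')$ when $n\to\infty$ and then $l\to\infty$. Letting $t'\to\infty$, we find $\limsup_l\limsup_n\psi_{n,l}(t)\le\psi(t)$. The circular law supplies the matching lower bound.

Consequently $\psi_{n,m}\to\psi$ pointwise whenever $n,m\to\infty$. These functions are convex and $\psi$ is differentiable, so the right derivatives converge too. This means that $\mathcal F_n^{(m)}(e^{mt})\to\min\{e^t,1\}$, and the convergence is uniform by P\'olya's theorem. By Lemma \ref{FC}, $\mathcal D_n^{(m)}\to0$ as $n,m\to\infty$. Every sequence of exponents has a subsequence that is constant or tends to infinity, and the theorem follows.
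\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Proposition \ref{lower}]
Let $r^2=1+n^{-1/2}$, and let $\mathcal E$ be the spectral subspace of $\X$ for $|z|>r$. By Kostlan's theorem \cite{Ko}, the set $\{n|\lambda_j|^2\}$ is distributed as a set of independent Gamma variables with parameters $1,\dots,n$. Hence $\E\dim\mathcal E=\E(n-\chi)_+$, where $\chi$ is Poisson with mean $n+\sqrt n$. By the central limit theorem this is at least $c\sqrt n$ for large $n$.

The columns of $(\X-z)^{-1}$ have norms equal to the reciprocal distances from each row of $\X-z$ to the span of the others. Given the other rows, such a distance has the form $|a+n^{-1/2}g|$ with $g$ standard complex Gaussian. Thus $\E\|(\X-z)^{-1}\|\le Cn^{3/2}$. The operator $-\frac1{2\pi i}\oint_{|z|=r}z^{-m}(z-\X)^{-1}dz$ inverts $\X^m$ on $\mathcal E$. By Markov's inequality its norm is at most $n^3r^{-m}$, except with probability $Cn^{-3/2}$.

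For $m\ge40\sqrt n\log n$ and large $n$ we have $n^{-6}r^{2m}\ge n^{-6}e^{m/(2\sqrt n)}>e(m+1)$, while $G^{(m)}(e(m+1))=1$. So
$\Delta_n^{(m)}\ge1-F_n^{(m)}(e(m+1))\ge cn^{-1/2}-Cn^{-3/2}$.
\end{proof}

\section{Appendix}
\subsection{Two perturbation estimates}
\begin{lem}\label{arg}
Let $\im\Gamma>0$, $\im\Gamma'>0$ and $\xi=\Gamma^{-1}-\Gamma'^{-1}$. For every invertible $J$, with $C$ independent of the dimension,
$$
|\Theta(\Gamma')-\Theta(\Gamma)|\le C\|\Gamma\xi\|_1,\qquad|\Theta(\Gamma')-\Theta(\Gamma)-\im\Tr\Gamma\xi|\le C\|J\Gamma\xi J^{-1}\|_2^2 .
$$
\end{lem}
\begin{proof}
For $0\le t\le1$ the matrix $\Gamma^{-1}-t\xi$ has negative imaginary part and is invertible. So no eigenvalue $a_j$ of $\Gamma\xi$ lies in $[1,\infty)$. By continuity in $t$,
$\Theta(\Gamma')-\Theta(\Gamma)=-\sum_j\arg(1-a_j)$, with the principal argument. For every $a\notin[1,\infty)$ we have $|\arg(1-a)|\le C|a|$ and $|\arg(1-a)+\im a|\le C|a|^2$. Weyl's inequalities between eigenvalues and singular values finish the proof.
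\end{proof}

The next expansion does not require $\xi$ to be small. This is why four moments suffice and no truncation is needed.

\begin{lem}\label{rem}
Let $\Gamma,\Gamma'$ be invertible $d\times d$ matrices, $\xi=\Gamma^{-1}-\Gamma'^{-1}$ and $\zeta=\|\xi\|_2$. Suppose that
$$
\|\Gamma\|\le2,\qquad\|\U\Gamma'\V\|\le4,\qquad\U^*\U\le4I+2\im\xi,\qquad\V\V^*\le4I+2\im\xi .
$$
Then $\|\U(\Gamma'-\Gamma-\Gamma\xi\Gamma)\V\|_1\le C\zeta^2$ and $\|\U\Gamma\xi\Gamma\V\|_1\le C(\sqrt d\,\zeta+\zeta^2)$.
\end{lem}
\begin{proof}
Let $\Pi$ be the spectral projection of $\xi^*\xi$ for $(1/16,\infty)$. Its rank is $q\le16\zeta^2$. Put $\xi_1=\xi\Pi$, $\U_1=\U\Pi$, $\V_1=\Pi\V$, and let $\xi_0,\U_0,\V_0$ be the complementary parts. The hypotheses give
$$
\|\xi_0\|\le\tfrac14,\qquad\|\U_0\|,\|\V_0\|\le3,\qquad\|\U_1\|_4^2,\|\V_1\|_4^2\le4\sqrt q+2\zeta\le18\zeta .
$$
The matrix $\Gamma_0'=(\Gamma^{-1}-\xi_0)^{-1}$ has norm at most $4$, and $\Gamma_0'-\Gamma-\Gamma\xi_0\Gamma=\Gamma\xi_0\Gamma_0'\xi_0\Gamma$. So both claims hold for $\U_0,\Gamma_0',\xi_0,\V_0$.

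It remains to bound the differences by $C\zeta^2$ in trace norm. The matrix $\U\Gamma'\V-\U_0\Gamma_0'\V_0$ has rank at most $3q$ and bounded norm, which suffices. Expand $\U\Gamma\V-\U_0\Gamma\V_0$ and $\U\Gamma\xi\Gamma\V-\U_0\Gamma\xi_0\Gamma\V_0$ into products. Each product contains at least one of $\U_1,\xi_1,\V_1$, so it has rank at most $q$, and its other factors are bounded. By H\"older's inequality its Schatten $s$-norm is at most $C\zeta^{2/s}$ for some $s\in\{1,\frac43,2,4\}$. Its trace norm is thus at most $Cq^{1-1/s}\zeta^{2/s}\le C\zeta^2$.
\end{proof}

\subsection{Adding one row and column}
\begin{lem}\label{step}
In the setting of Section 3, let $k<n$ and $\omega=d/(n\eta_k)$. The increments (\ref{incr}) satisfy, with $C=C(\mu_4)$,
\begin{gather*}
\|D_k\|\le Cd,\qquad\|\E_kD_k\|\le C\omega,\qquad\|\E_kD_kD_k^*\|+\|\E_kD_k^*D_k\|\le Cd\omega,\\
|\theta_k|\le Cd,\qquad|\E_k\theta_k|\le C\omega,\qquad\E_k\theta_k^2\le Cd\omega .
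\end{gather*}
\end{lem}
\begin{proof}
We work on $\{\sigma>k\}$ and write $\Gamma=\Gamma_k$, $\eta=\eta_k$, $w=W_k^{1/2}$, $\R=\R_k$ and $\Rt=(\mathbf H_k-Z_{k+1})^{-1}$. All of these are determined by $X_{ij}$, $i,j\le k$. By (\ref{delta}), $\omega\le1$.

\emph{Resolvent bounds.} Lemma \ref{apriori} gives $\im T_k\le2nP$, $\im Z_k\ge\frac34W_k$, $\|\Gamma^{-1}\|\le2$, and $\|P^t\Gamma P^{-t}\|\le2$ for $t=0,\pm\frac12$. Also $\|Z_{k+1}-Z_k\|\le4/n\le\varepsilon/4$, so $Z_{k+1}-Z_k\preceq\frac14W_k$. Every matrix $\mathbf B$ satisfies
\begin{equation}\label{interp}
\|\mathbf B\|_2^2\le\|P^{-1/2}\mathbf BP^{1/2}\|_2\,\|P^{1/2}\mathbf BP^{-1/2}\|_2
\end{equation}
by the Cauchy--Schwarz inequality. Let $\mathbf G$ be $\R$, $\Rt$ or one of their adjoints. By (\ref{res}), $\pt{\mathbf GW_k\mathbf G^*}\le10nP$. With (\ref{res}), (\ref{Wk}) and (\ref{interp}) we obtain
\begin{equation}\label{G}
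\|P^{-1/2}\mathbf Gw\|_2^2\le10nd,\qquad\|w\mathbf GP^{1/2}\|^2\le\frac4\eta,\qquad\|\mathbf G\|_2^2\le\frac{10nd}\eta .
\end{equation}
We shall also use the identity
\begin{equation}\label{shift}
\Rt-\R=-\tfrac1n\Rt S[\Gamma]\R .
\end{equation}

\emph{Quadratic forms.} Let $\h=(\mathbf H_{j,k+1})_{j\le k}$ be the new block column and $h_0=\mathbf H_{k+1,k+1}$. The $2k$ variables in $\h$ are independent. Hence, for $B$ and $\mathbf B$ determined by the past,
$$
\E_k\h B\h^*=\tfrac1nS[B]\otimes\mathbf I,\qquad\E_k\h^*\mathbf B\h=\tfrac1nS[\pt{\mathbf B}].
$$
A scalar quadratic form $\sum c_{ij}\bar y_iy_j$ in these variables has variance at most $(\mu_4+2)\sum|c_{ij}|^2$. Applying this to each entry and using (\ref{coef}), we get for $t=0,\pm\frac12$
\begin{equation}\label{quad}
\E_k\big\|P^t(\h^*\mathbf B\h-\E_k\h^*\mathbf B\h)P^{-t}\big\|_2^2\le Cn^{-2}\|P^t\mathbf BP^{-t}\|_2^2 .
\end{equation}

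\emph{The Schur complement.} Put $\Gamma'=(h_0-Z_{k+1}-\h^*\Rt\h)^{-1}$ and
$$
\xi=\Gamma^{-1}-\Gamma'^{-1}=\h^*\Rt\h-h_0-\tfrac1nS[T_k+\Gamma],\qquad\zeta=\|\xi\|_2 .
$$
Then $\E_k\xi=\frac1nS[\pt{\Rt-\R}-\Gamma]$. From (\ref{G})--(\ref{quad}) and $\E\|h_0\|_2^2\le4d/n$ it follows that
\begin{equation}\label{xi}
\|\E_k\xi\|_1\le C\omega,\qquad\E_k\zeta^2\le C\omega .
\end{equation}

We have $\det\R_{k+1}=\det\Rt\,\det\Gamma'$. Hence $\Theta(\R_{k+1})=\Theta(\Rt)+\Theta(\Gamma')$, as one sees by deforming $\mathbf H_{k+1}-Z_{k+1}$ linearly to $-i\mathbf I$. Lemma \ref{arg} for the pair $\R,\Rt$, together with (\ref{G}), now gives
$$
\theta_k=\Theta(\Gamma')-\Theta(\Gamma)+O(\omega).
$$
In particular $|\theta_k|\le Cd$. The same lemma for $\Gamma,\Gamma'$ gives $|\theta_k|\le C(\sqrt d\,\zeta+\omega)$ and $\theta_k=\im\Tr\Gamma\xi+O(\zeta^2+\omega)$. By (\ref{xi}), all claims about $\theta_k$ follow.

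\emph{Decomposition of $D_k$.} Block inversion gives
$$
w\big(\R_{k+1}-\Rt\oplus0\big)w=\U\Gamma'\V,\qquad\U=w\begin{pmatrix}-\Rt\h\\I\end{pmatrix},\qquad\V=\begin{pmatrix}-\h^*\Rt&I\end{pmatrix}w .
$$
Since $W_k\le2\im Z_{k+1}$, we have $\|\U\Gamma'\V\|\le4$. For the same reason both $\U^*\U$ and $\V\V^*$ are at most
$$
2\im(\h^*\Rt\h+Z_{k+1})=2\im(\xi-\Gamma^{-1})\le4I+2\im\xi .
$$
Thus Lemma \ref{rem} applies. Now
$$
D_k=w\big(\pt{\Rt-\R}-\Gamma\big)w+\pt{\U\Gamma'\V}.
$$
The first term has norm at most $Cd$ by (\ref{G}) and (\ref{shift}). So does the second, because $\U\Gamma'\V$ has rank at most $d$. This proves $\|D_k\|\le Cd$.

Write $D_k=D^{(0)}+D^{(1)}+D^{(2)}+D^{(3)}$, where
\begin{align*}
D^{(0)}&=w\big(\pt{\Rt-\R}-\Gamma\big)w+\E_k\pt{\U\Gamma\V},&D^{(1)}&=\pt{\U\Gamma\V}-\E_k\pt{\U\Gamma\V},\\
D^{(2)}&=\pt{\U\Gamma\xi\Gamma\V},&D^{(3)}&=\pt{\U(\Gamma'-\Gamma-\Gamma\xi\Gamma)\V}.
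\end{align*}
We have $\E_k\pt{\U\Gamma\V}=w(\Gamma+\frac1n\pt{\Rt S[\Gamma]\Rt})w$. By (\ref{shift}) the first order terms in $D^{(0)}$ cancel, leaving
$$
D^{(0)}=-n^{-2}w\pt{\Rt S[\Gamma]\R S[\Gamma]\Rt}w .
$$
Since $\|P^tS[\Gamma]P^{-t}\|\le4$ for $t=\pm\frac12$ and $\|P^{1/2}\R P^{1/2}\|\le2/\eta$,
$$
\|D^{(0)}\|\le\frac{C}{n^2\eta}\|w\Rt P^{-1/2}\|_2\|P^{-1/2}\Rt w\|_2\le C\omega .
$$

For unit vectors $u,v\in\mathbb C^d$ we have $u^*\pt{\U B\V}v=\Tr B\,\Xi_{uv}$, where
$$
\Xi_{uv}=wvu^*w+\h^*\mathbf B_{uv}\h,\qquad\mathbf B_{uv}=\Rt\,(wvu^*w\otimes\mathbf I)\,\Rt .
$$
By (\ref{res}), $\mathbf B_{uv}\preceq5\im\R$, and therefore $\|\E_k\Xi_{uv}\|\le C$. If $u$ is fixed and $v$ runs over an orthonormal basis, then
$$
\sum_v\|P^{-1/2}\mathbf B_{uv}P^{1/2}\|_2^2\le\|P^{-1/2}\Rt w\|_2^2\,\|w\Rt P^{1/2}\|^2\le\frac{40nd}\eta .
$$
The same bound holds for $\sum_u\|P^{1/2}\mathbf B_{uv}P^{-1/2}\|_2^2$ with $v$ fixed. Put $\Xi^\circ_{uv}=\Xi_{uv}-\E_k\Xi_{uv}$. By (\ref{quad}),
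\begin{equation}\label{Xi}
\sum_v\E_k\|P^{-1/2}\Xi^\circ_{uv}P^{1/2}\|_2^2\le C\omega,\qquad\sum_u\E_k\|P^{1/2}\Xi^\circ_{uv}P^{-1/2}\|_2^2\le C\omega .
\end{equation}
By (\ref{interp}), also $\E_k\|\Xi^\circ_{uv}\|_2^2\le C\omega$ for all unit $u,v$.

\emph{The mean.} By the last bound and (\ref{xi}),
$$
|u^*(\E_kD^{(2)})v|\le4\E_k\big(\zeta\|\Xi^\circ_{uv}\|_2\big)+4\|\E_k\xi\|_1\|\E_k\Xi_{uv}\|\le C\omega .
$$
Lemma \ref{rem} gives $\E_k\|D^{(3)}\|\le C\omega$, and $\E_kD^{(1)}=0$. Hence $\|\E_kD_k\|\le C\omega$.

\emph{The variances.} We have $u^*D^{(1)}v=\Tr(P^t\Gamma P^{-t})(P^t\Xi^\circ_{uv}P^{-t})$ and $\|P^t\Gamma P^{-t}\|_2^2\le4d$ for $t=\pm\frac12$. So (\ref{Xi}) yields
$$
\E_k\|u^*D^{(1)}\|^2\le Cd\omega,\qquad\E_k\|D^{(1)}v\|^2\le Cd\omega .
$$
If $\zeta\le\sqrt d$, then $\|D^{(2)}+D^{(3)}\|\le C\sqrt d\,\zeta$ by Lemma \ref{rem}. If $\zeta>\sqrt d$, then $\|D_k\|\le Cd\le C\sqrt d\,\zeta$. In both cases
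$$
\|D_kv\|\le\|D^{(1)}v\|+C\omega+C\sqrt d\,\zeta,
$$
and likewise for $\|u^*D_k\|$. Squaring and using (\ref{xi}) completes the proof.
\end{proof}

\subsection{Fuss--Catalan laws of large order}
It is known that $G^{(m)}(q^m)\to\min\{q,1\}$; see \cite{HP} and the references there. We need the following rate.

\begin{lem}\label{FC}
For all $m\ge1$, $\ \sup_{q\ge0}|G^{(m)}(q^m)-\min\{q,1\}|\le Cm^{-1}\log(m+1)$.
\end{lem}
\begin{proof}
It suffices to take $m\ge2$ and $0<q\le1$. The Stieltjes transform of $G^{(m)}$ satisfies $1+zs+(-1)^{m+1}z^ms^{m+1}=0$, see \cite{AGT}. For $x>0$ and $t(x)=\int\frac x{x+y}\,dG^{(m)}(y)$ this reads $t^{m+1}=x(1-t)$. From the definition of $t$,
$$
t(q^m/m)-\tfrac1m\le G^{(m)}(q^m)\le t(mq^m)+\tfrac1m .
$$
On the right, $t(mq^m)\le m^{1/(m+1)}q^{m/(m+1)}\le m^{1/(m+1)}(q+\frac1m)$. On the left, either $t(q^m/m)\ge1-\frac1m$, or $t(q^m/m)^{m+1}\ge q^m/m^2$ and hence $t(q^m/m)\ge m^{-2/(m+1)}q$. The claim follows.
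\end{proof}

\end{document}
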